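\documentclass[10pt]{article}
\usepackage[margin=2.05cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\pw}{\operatorname{pw}}

\begin{document}
\title{Multi-channel CSMA on planar networks:\\ six channels and two silent nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fixed saturated multi-channel CSMA network with activation rate $\nu\to\infty$, a transition between two states with a maximum number of active nodes takes expected time $\nu^{\Delta-1+o(1)}$, where $\Delta$ is the unavoidable drop in the number of active nodes along the way. We ask how many channels keep this exponent from growing with the number $N$ of nodes when the conflict graph is planar. With seven channels one silent node is known to suffice. With six this fails, and the available general bound is of order $\sqrt N$. We prove that with six channels per node \emph{two} silent nodes always suffice, which is optimal. The reason is a structural fact: any two $6$-colorings of a planar graph, also from lists, are joined by Kempe changes on stars. On a surface of Euler genus $g$, six channels per node bound both the communication heights and the starvation index by $42g+3$, whatever the size and the degrees of the network. With five channels per node the bound is $O(\log N)$ on every fixed surface. With four, the worst planar exponent is unbounded: it is $\Omega(\log N)$ if all nodes have the same channels, and $\Theta(\sqrt N)$ if the available channels may depend on the node. Whether five channels give a bounded exponent remains open.
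\end{abstract}

\section{Introduction}
\label{sec1}
In a multi-channel Carrier-Sense Multiple-Access (CSMA) network, a node may start transmitting on any channel that none of its neighbors is using. When nodes activate at a high rate $\nu$, the network spends almost all its time in the \emph{dominant states}, those with the largest number of active nodes, and it moves between them only by letting some nodes fall silent. Zocca~\cite{Z} showed that the timescales of this process are governed by combinatorial exponents. If $\Gamma$ is the largest drop in activity needed to pass between two dominant states, then the slowest such transition takes time $\nu^{\Gamma-1+o(1)}$ and the mixing time is at least as large. The temporal starvation of individual nodes is governed by an index $\Upsilon\le\Gamma$.

These exponents can grow with the number $N$ of nodes. More channels may reduce them, but at a price: once the number $C$ of channels reaches the chromatic number of the conflict graph, the aggregate throughput is $N/C$~\cite[Theorem 4.1]{Z}. It is therefore natural to ask \emph{how many channels make the exponents independent of the size of the network}. We study this question for planar conflict graphs, which arise when nodes serve cells and interfere only across common borders. By the four color theorem, four channels let all the nodes of such a network transmit together. The question is what a fifth and a sixth channel achieve.

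Earlier work settles the case $C\ge7$. The $(d+2)$-colorings of a $d$-degenerate graph are connected by recolorings of single nodes~\cite{CHJ,DFFV}, and planar graphs are $5$-degenerate, so $\Gamma=1$. With six colors this connectivity fails, see e.g.~\cite{BBFHMP}. To our knowledge, the best bound available for $C\le6$ is $O(\sqrt N)$. It follows by applying the pathwidth bound of de Berg, Jansen and Mukherjee~\cite{BJM} to the virtual single-channel network of~\cite{Z}. The related work of Ito and Otachi~\cite{IO} follows the set of active nodes but not the channels they use.

The closest results to ours concern \emph{Kempe changes}, which exchange two colors on a component of the subgraph that they induce. These connect the $(d+1)$-colorings of a $d$-degenerate graph, by Las Vergnas and Meyniel~\cite{LM}, and the $5$-colorings of a planar graph, by Meyniel~\cite{M}. Deschamps et al.~\cite{DFKLP} proved that polynomially many changes suffice in the latter case. For CSMA, however, what matters is the \emph{shape} of the components. Exchanging two channels on a square grid requires of the order of $\sqrt N$ silent nodes, and even a tree may require of the order of $\log N$. We show that with six channels stars are enough.

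We allow each node its own set of available channels and assume no bound on the degrees. Our results are the following.
\begin{itemize}
\item On a planar network with at least six channels per node, any two dominant states are joined by Kempe changes on stars. We deduce that $\Gamma\le2$ and that the mixing time of each such network is $O(\nu\log\nu)$. The value $2$ is attained. No constant bound follows from $5$-degeneracy alone.
\item On a surface of Euler genus $g$, where six channels may not suffice to activate all nodes, six channels per node give $\Upsilon\le\Gamma\le42g+3$.
\item On every fixed surface, five channels per node give $\Gamma=O(\log N)$. This is derived from a theorem of Postle~\cite{P}.
\item With two, three or four channels per node, $\Gamma$ is unbounded already on planar networks of bounded degree. If the available channels may depend on the node, five is exactly the number at which polynomial growth stops.
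\end{itemize}
Table~\ref{tab} collects the planar results. Two gaps remain: we do not know whether the logarithm is needed for five channels, nor the true order for four common channels.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
channels per node & $2,\,3$ & $4$ & $5$ & $6$ & $\ge7$ (known)\\
\midrule
common channels & $\Theta(\sqrt N)$ & $\Omega(\log N)$, $O(\sqrt N)$ & $O(\log N)$ & $2$ & $1$\\
node-dependent channels & $\Theta(\sqrt N)$ & $\Theta(\sqrt N)$ & $O(\log N)$ & $2$ & $1$\\
\bottomrule
\end{tabular}
\caption{The largest value of $\Gamma$ over planar networks with at most $N$ nodes, for large $N$.}
\label{tab}
\end{table}

Section~\ref{sec2} presents the model. Section~\ref{sec3} turns orderings of the nodes into CSMA trajectories. Section~\ref{sec4} treats planar networks with six channels, and Section~\ref{sec5} starvation on other surfaces. Five and fewer channels are the subject of Section~\ref{sec6}. Section~\ref{sec7} describes extensions, and Section~\ref{sec8} concludes.

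\section{Model description}
\label{sec2}
\subsection{Multi-channel CSMA network}
The conflict graph $G=(V,E)$ is a simple graph with $N$ nodes. Node $v$ has a finite set $L_v$ of available channels, and $C:=\min_v|L_v|$. The network has \emph{$C$ common channels} if $L_v=\{1,\dots,C\}$ for every $v$, which is the homogeneous model of~\cite{Z}.

In a \emph{state}, each node $v$ is either silent or active on one channel of $L_v$, and no two neighbors are active on the same channel. A state in which all nodes are active is a \emph{coloring}. An active node falls silent at rate $1$. A silent node activates at rate $\nu>1$ on each available channel that no neighbor is using. This defines a reversible Markov process on the set $\cX$ of states, with rates $q(x,y)$ and stationary distribution $\pi(x)\propto\nu^{a(x)}$, where $a(x)$ is the number of active nodes. We write $\cD$ for the set of dominant states, i.e., the maximizers of $a$. We write $\tm$ for the total variation mixing time with a fixed accuracy $\varepsilon\in(0,1/2)$.

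\subsection{Communication height and depth}
A \emph{path} $\omega:x\to y$ is a sequence of states from $x$ to $y$ in which each step activates or silences one node. For $x\in\cX$ and $s\in\cD$ put
\[
h(x,s):=\min_{\omega:x\to s}\ \max_{z\in\omega}\ \bigl(a(x)-a(z)\bigr).
\]
For dominant $x$ this is the communication height $\Delta(x,s)$ of~\cite{Z}. Define
\[
\Gamma:=\max_{s,s'\in\cD}h(s,s'),\qquad H:=\max_{x\in\cX,\ s\in\cD}h(x,s).
\]
We call $H$ the \emph{depth} of the network. If some node is active in some but not all dominant states, the \emph{starvation index} $\Upsilon$ is the maximum of $\min\{h(s,s'):s'\in\cD,\ v\text{ active in }s'\}$ over all such nodes $v$ and all $s\in\cD$. Clearly $\Upsilon\le\Gamma\le H$.

We prove our upper bounds for $H$ and our lower bounds for $\Gamma$, because these two quantities control the mixing time from opposite sides.

\begin{proposition}\label{prop:mix}
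For a fixed network with at least two dominant states, as $\nu\to\infty$,
\[
\tm\ge\nu^{\Gamma-1-o(1)}\qquad\text{and}\qquad \tm=O(\nu^{H-1}\log\nu).
\]
\end{proposition}
\begin{proof}
The lower bound is~\cite[Theorem 6.1]{Z}, whose conductance argument does not use that the sets $L_v$ are equal. The upper bound is a standard path argument, cf.~\cite{HS,NZB}. By going through a dominant state, any $x,y\in\cX$ can be joined by a self-avoiding path on which $a\ge\min\{a(x),a(y)\}-H$. Each step $zz'$ of this path satisfies
\[
\pi(z)q(z,z')=\max\{\pi(z),\pi(z')\}\ge\nu^{1-H}\min\{\pi(x),\pi(y)\}\ge\nu^{1-H}\pi(x)\pi(y).
\]
The Cauchy--Schwarz inequality along these paths shows that the spectral gap $\gamma$ is at least $|\cX|^{-3}\nu^{1-H}$. Finally, $\tm\le\gamma^{-1}\log(1/(\varepsilon\min\pi))$ by~\cite[Chapter 20]{LPW}, and $\min\pi\ge\nu^{-N}/|\cX|$.
\end{proof}

\section{From node orderings to CSMA trajectories}
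\label{sec3}
In this section $G$ is an arbitrary graph and $C\ge6$. Two colorings differ by a \emph{swap on $Q$} if $Q$ is the set of nodes where they differ and, for some channels $\alpha$ and $\beta$, each node of $Q$ uses $\alpha$ in one coloring and $\beta$ in the other. When $Q$ is connected, this is a Kempe change.

Given an ordering of a set $R\subseteq V$, the \emph{later neighbors} of $w\in R$ are its neighbors that come after $w$ or lie outside $R$. The ordering is an \emph{elimination order} if every node of $R$ has at most five later neighbors. A node with exactly five is \emph{tight}. The \emph{reach} of a node $v\notin R$ is the largest $k\ge0$ for which $G$ has an induced path $v,p_1,\dots,p_k$ such that every $p_j$ is tight and $p_{j+1}$ comes before $p_j$ for $1\le j<k$.

The next lemma is the extension argument of Las Vergnas and Meyniel~\cite{LM}, with a record of how the swapped set grows.

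\begin{lemma}\label{lem:lift}
Suppose that $v\notin R$ has reach at most $k$ in some elimination order of $R$. Then any two colorings of $G-R$ that differ exactly at $v$ extend to colorings of $G$ that differ by a swap on an induced tree with root $v$ and height at most $k$.
\end{lemma}
\begin{proof}
Let $\alpha,\beta$ be the two channels of $v$. We extend both colorings node by node, going through $R$ backwards. We maintain that they differ by a swap of $\alpha$ and $\beta$ on an induced tree $Q$, initially $\{v\}$.

When a node $w$ is treated, its colored neighbors are its later neighbors. If some channel of $L_w$ is used by none of them in either coloring, we give it to $w$ in both. Otherwise these at most five nodes use at least six channels in total. Those in $Q$ together account for two channels, and each of the others for one. Hence $w$ is tight, it has exactly one neighbor $u$ in $Q$, its other four later neighbors avoid $\alpha$ and $\beta$, and $\alpha,\beta\in L_w$. In each coloring we give $w$ the channel of $\{\alpha,\beta\}$ that $u$ does not use. This adds $w$ to $Q$ as a child of $u$.

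Every path in $Q$ that starts at $v$ is of the kind that defines the reach, so $Q$ has height at most $k$.
\end{proof}

A \emph{$k$-schedule} of $G$ is an enumeration $v_1,\dots,v_N$ of $V$ such that, for every $i$, the set $\{v_1,\dots,v_{i-1}\}$ has an elimination order in which $v_i$ has reach at most $k$. The point of this definition is that the elimination order may be chosen afresh for each $i$. Deleting nodes creates no tight nodes and no induced paths, so every induced subgraph inherits a $k$-schedule.

\begin{proposition}\label{prop:schedule}
If $C\ge6$ and $G$ has a $k$-schedule, then $G$ has a coloring, any two colorings are joined by swaps on induced rooted trees of height at most $k$, and $H\le k+1$.
\end{proposition}
\begin{proof}
Write $R_i=\{v_1,\dots,v_i\}$. To obtain a coloring, color $v_N$ and then go backwards through an elimination order of $R_{N-1}$.

We show by induction on $i$ that any two colorings $\varphi,\varphi'$ that agree outside $R_i$ are joined by swaps of the stated kind. This is trivial for $i=0$. For $i\ge1$ we may assume that they differ at $v_i$. By Lemma~\ref{lem:lift}, their restrictions to $G-R_{i-1}$ extend to colorings $\sigma,\sigma'$ that differ by one such swap. The induction hypothesis joins $\varphi$ to $\sigma$ and $\sigma'$ to $\varphi'$.

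The CSMA dynamics can perform the swap on a rooted tree recursively: silence the root, treat the subtrees of its children one after the other, and activate the root on its new channel. Whenever a node activates, its parent is silent and its other neighbors use their final channels, so the step is allowed. At most $k+1$ nodes are silent at any time.

Now let $x$ be any state, with set of active nodes $A$, and let $s$ be a dominant state, hence a coloring. Since $G[A]$ has a $k$-schedule, we can turn $x$ into the restriction of $s$ to $A$ with at most $k+1$ nodes of $A$ silent. We then activate the remaining nodes as in $s$. Thus $h(x,s)\le k+1$.
\end{proof}

\section{Planar networks with six channels}
\label{sec4}
We now state the main result. Single nodes and single edges count as stars.

\begin{theorem}[Two silent nodes suffice]\label{thm:six}
If $G$ is planar and $C\ge6$, then any two colorings are joined by Kempe changes on stars, and $\Gamma\le H\le2$.
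\end{theorem}

The proof is given in Subsection~\ref{sub41}. By Proposition~\ref{prop:mix}, every such network has $\tm=O(\nu\log\nu)$, with a constant that depends on the network.

The bound is attained by a well-known frozen coloring. Take the icosahedron with six common channels, and give each of its six antipodal pairs its own channel. Every node sees all five other channels, so a single silent node can only return to the channel it left. Hence $\Gamma=2$ and $\tm=\nu^{1+o(1)}$.

The proof builds a $1$-schedule by deleting nodes one at a time. Nodes of degree at most four are harmless. When there are none, Euler's formula provides nodes of degree five that are surrounded by short faces. The nodes previously deleted from those faces can then be reordered so that almost none of the tight ones touches the boundary.

\subsection{Construction of a schedule}
\label{sub41}
The first lemma is stated for any surface, since we use it again in Section~\ref{sec5}.

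\begin{lemma}\label{lem:disc}
Let $G$ be drawn on a surface, let $Z$ be a cycle of length $\ell\le5$ that bounds an open disc, and let $U$ be the set of nodes in this disc. Then $U$ has an elimination order in which every tight node with a neighbor on $Z$ is adjacent to five nodes of $Z$ and to no tight node.
\end{lemma}
\begin{proof}
Suppose first that no node of $U$ has five neighbors on $Z$. We claim that every nonempty $W\subseteq U$ contains either a node with at most four neighbors in $W\cup Z$, or a node with five neighbors in $W$ and none on $Z$. Removing such nodes one after the other gives an elimination order in which no tight node has a neighbor on $Z$.

The claim holds for $|W|=1$ by assumption, so let $n=|W|\ge2$. Let $e$ be the number of edges within $W$, let $t$ be the number of edges between $W$ and $Z$, and let $m$ be the number of nodes of $W$ with a neighbor on $Z$. Euler's formula in the disc gives
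\[
e+t\le3n+\ell-3.
\]
Contracting $Z$ to a point and discarding loops and parallel edges leaves a simple planar graph on $n+1\ge3$ nodes, so
\[
e+m\le3n-3.
\]
Adding the two inequalities yields $2e+t+m<6n$. If the claim failed, summing degrees over $W$ would give $2e+t\ge6n-m$, a contradiction.

If some $w\in U$ has five neighbors on $Z$, its edges to $Z$ divide the disc into five triangles. Apply the first case to each triangle, concatenate the five orders, and put $w$ last.
\end{proof}

Call a face \emph{short} if it is an open disc bounded by a cycle of length at most five. The nodes of $G$ that lie in a short face of $G-R$ belong to $R$ and have no neighbors in the rest of $R$. In any elimination order of $R$ we may therefore rearrange them as in Lemma~\ref{lem:disc}, without affecting the other nodes. We call this \emph{cleaning} the face. A path of tight nodes lies entirely inside or entirely outside the face. After cleaning, such a path inside the face that starts next to the boundary has only one node. Hence, for $k\ge1$, \emph{cleaning preserves the property that a given node outside $R$ has reach at most $k$}.

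The second lemma is a counting argument in the tradition of Lebesgue~\cite{L}. The length $|f|$ of a face is the total length of its boundary walks. In a simple graph of minimum degree at least two, the boundary of a face of length at most five is a single cycle.

\begin{lemma}\label{lem:count}
Let $K$ be a plane graph whose outer face is bounded by a triangle $T_0$. Suppose that $K$ has nodes not on $T_0$ and that all of them have degree at least five. Then among these nodes there is one of the following:
\begin{itemize}
\item[(a)] a node of degree five whose incident faces all have length at most four;
\item[(b)] three consecutive nodes $u_1,u_2,u_3$ on a face of length five, each of degree five and with all its other incident faces of length at most four, such that no node of $K$ is adjacent to all three.
\end{itemize}
\end{lemma}
\begin{proof}
Among the triangles of $K$ with a node in their interior, choose one, $T$, with the fewest such nodes, and call these nodes \emph{inner}. Let $K'$ be the part of $K$ drawn on or inside $T$, and let $c$ be its number of components. In $K'$, let $d(x)$ be the degree of $x$, let $b(x)$ be the number of angles at $x$ that lie in faces of length at least five, and let $p$ be the number of faces of length five. By Euler's formula,
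\begin{equation}\label{eq:euler}
6+6c=\sum_x\bigl(6-d(x)\bigr)+\sum_f\bigl(6-2|f|\bigr)\le p+\sum_x\bigl(6-d(x)-b(x)\bigr).
\end{equation}
For the inequality, discard the faces of length at most four and write $6-2|f|=(6-|f|)-|f|$ for the others.

Assume that (a) fails, so that $b(x)\ge1$ for every inner node of degree five. Call $x$ \emph{light} if it is inner, $d(x)=5$ and $b(x)=1$. Light nodes contribute zero to the last sum in~\eqref{eq:euler}. If every face of length five had at least two nodes that are not light, then~\eqref{eq:euler} would give
\[
6+6c\le\sum_{x\text{ not light}}\Bigl(6-d(x)-\tfrac12b(x)\Bigr).
\]
An inner node in this sum has $d(x)\ge6$, or $d(x)=5$ and $b(x)\ge2$, so it contributes at most $0$. Each node of $T$ contributes at most $4$. It would follow that $c=1$ and that all three nodes of $T$ have degree two in $K'$. This is impossible, because $K'$ has an inner node.

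So some face of length five has at least four light nodes, and hence three consecutive ones $u_1,u_2,u_3$. Suppose that $y$ is adjacent to all three. The triangles $yu_1u_2$ and $yu_2u_3$ lie in $K'$ and do not have the inner node $u_2$ in their interior. By the choice of $T$, both bound faces. Then any two of the edges $u_2u_1$, $u_2y$, $u_2u_3$ are consecutive around $u_2$, which contradicts $d(u_2)=5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
By Proposition~\ref{prop:schedule}, it suffices to construct a $1$-schedule. Say that an elimination order \emph{suits} $v$ if $v$ has reach at most one in it. Call $R\subseteq V$ \emph{good} if, for every $v\in V\setminus R$, some elimination order of $R$ suits $v$. The empty set is good. We show that any good $R\ne V$ can be enlarged to a good set by adding nodes one at a time, each of which is suited by some elimination order of the set to which it is added. Repeating this produces the schedule.

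Draw a new triangle $T_0$ around $G$, with no edges to $G$, and let $K$ be the union of $T_0$ and $G-R$. If some $u\in V\setminus R$ has degree at most four in $K$, add $u$. This is allowed because $R$ is good. The new set is good, since $u$ can be appended to any elimination order of $R$ and is not tight. If there is no such node, Lemma~\ref{lem:count} applies.

In case (a), add the node $u$ that it provides, which again is allowed. Given $v\in V\setminus(R\cup\{u\})$, take an order of $R$ that suits $v$, clean the faces at $u$, and append $u$. These faces have length at most four, so $u$ has no tight neighbor, and the order still suits $v$. Thus $R\cup\{u\}$ is good.

In case (b), add $u_1,u_2,u_3$, in this order. For each $v\in V\setminus R$, take an order of $R$ that suits $v$, clean all faces at $u_1,u_2,u_3$, and call the result $O_v$. It suits $v$, and
\begin{equation}\label{eq:center}
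\text{a tight node of $O_v$ that is adjacent to one of $u_1,u_2,u_3$ is adjacent to all three.}
\end{equation}
The three additions are allowed:
\begin{itemize}
\item $O_{u_1}$ suits $u_1$.
\item $O_{u_2}$ followed by $u_1$ suits $u_2$. Indeed, by~\eqref{eq:center}, no path $u_2,u_1,w$ with $w$ tight is induced.
\item $O_{u_3}$ followed by $u_1,u_2$ suits $u_3$. Here $u_2$ has only four later neighbors, and by~\eqref{eq:center} no path $u_3,u_1,w$ with $w$ tight is induced.
\end{itemize}
Finally, let $v\in V\setminus(R\cup\{u_1,u_2,u_3\})$. Some $u_j$ is not adjacent to $v$. Append $u_j$ to $O_v$, and then append the other two nodes so that each is adjacent to one appended before it. Of the three, only $u_j$ is tight. It is not adjacent to $v$ and no tight node comes after it, so it lies on no path that defines the reach of $v$. The order therefore suits $v$, and the enlarged set is good.
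\end{proof}

\section{Temporal starvation on other surfaces}
\label{sec5}
On a planar network with six channels, every node is active in every dominant state. This is no longer so on the torus, which carries the complete graph on seven nodes, and temporal starvation reappears. Its exponent is nevertheless independent of the size of the network.

\begin{theorem}[Size-independent starvation index]\label{thm:surface}
If $G$ can be drawn on a surface of Euler genus $g$ and $C\ge6$, then $\Gamma\le H\le42g+3$. In particular, $\Upsilon\le42g+3$ whenever the starvation index is defined.
\end{theorem}
\begin{proof}
We will find a set $S$ of at most $42g$ nodes such that $G-S$ has a $2$-schedule. This suffices. By Proposition~\ref{prop:schedule}, from any state $x$ we can silence $S$ and then reach a fixed coloring of $G-S$, keeping at least $a(x)-|S|-3$ nodes active. Doing the same from a dominant state $s$ and reversing the path gives $h(x,s)\le|S|+3$.

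\emph{Step 1: deleting nodes.} Starting from $R=\emptyset$, we maintain an elimination order of $R$ in which every node outside $R$ has reach at most two. If $G-R$ has a node of degree at most four, we append it. If it has a node $u$ of degree five whose incident faces are all short, we clean these faces and append $u$. By Lemma~\ref{lem:disc}, a tight neighbor of $u$ then has no earlier tight neighbor, so the reach remains at most two. When neither step is possible, put $K=G-R$. If $K$ is empty, take $S=\emptyset$. Otherwise $K$ has minimum degree at least five.

\emph{Step 2: choosing $S$.} For a face $f$ of $K$, let $\kappa(f)=2-6/|f|$ if $f$ is a disc and $\kappa(f)=2$ otherwise. Give each node $x$ of $K$ the charge
\[
6-d_K(x)-\sum\kappa(f),
\]
where the sum has one term for each angle at $x$. Faces other than discs have Euler characteristic at most zero, so the total charge is
\[
6\bigl(|V(K)|-|E(K)|+\#\{\text{disc faces}\}\bigr)\ge6(2-g).
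\]
Every node of degree five lies on a face that is not short, and such a face has $\kappa\ge1$. Hence no charge is positive. A node of charge zero has degree five, or it has degree six and only triangular faces. The possible values of $\kappa$ are $0,\frac12,\frac45,1,\frac87,\dots$, so every other node has charge at most $-\frac17$. There are therefore at most $42(g-2)$ nodes of negative charge.

Let $S$ consist of these nodes and the two ends of one edge of $K$. Then $|S|\le42g$. Moreover, every component of $K$ has an edge with both ends in $S$. Indeed, if $K$ is disconnected, each component has an edge on a face that is not a disc, and both its ends have negative charge.

\emph{Step 3: deleting the remaining nodes.} We claim that every nonempty $W\subseteq V(K)\setminus S$ contains a node with at most four neighbors in $W$. Suppose not, and take a component of $K$ that meets $W$. It contains an edge with both ends outside $W$. Following a shortest path from this edge to $W$, we find a node $y\notin W$ that has neighbors in $K$ both inside and outside $W$. Choose two of them, $x\in W$ and $y'\notin W$, that are consecutive around $y$. The node $x$ has charge zero, at least five neighbors in $W$, and the neighbor $y$. So it has degree six and only triangular faces. But then $x$ is also adjacent to $y'$, and it has at most four neighbors in $W$. This contradiction proves the claim.

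In $G-S$ we can thus append the nodes of $K-S$ one at a time, none of them tight. The sequence in which nodes were added in Steps 1 and 3 is a $2$-schedule of $G-S$.
\end{proof}

\section{Networks with fewer than six channels}
\label{sec6}
The next two theorems describe what happens when one or more channels are taken away.

\begin{theorem}[Five channels]\label{thm:five}
For every surface there is a constant $c$ such that $H\le c\log N$ for every network with $N\ge2$ and $C\ge5$ whose conflict graph can be drawn on that surface.
\end{theorem}

\begin{theorem}[Four channels or fewer]\label{thm:four}
Every planar network has $H=O(\sqrt N)$, with an absolute constant. There are planar networks of bounded degree and arbitrarily large size $N$ with
\begin{itemize}
\item[(i)] two, or three, common channels and $\Gamma\ge\sqrt N/6$;
\item[(ii)] four node-dependent channels per node and $\Gamma=\Omega(\sqrt N)$;
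\item[(iii)] four common channels and $\Gamma=\Omega(\log N)$.
\end{itemize}
There are also $5$-degenerate networks with six common channels and $\Gamma=\Omega(\log N)$.
\end{theorem}

In all these examples every node can be active at once, so the slow transitions are not caused by competition for access. The last statement shows that Theorem~\ref{thm:six} depends on more than the degeneracy of planar graphs.

\subsection{Upper bounds}
For five channels we use the following theorem of Postle~\cite[Theorem 2.7]{P}. \emph{For every surface, of Euler genus $g$, there is a constant $M$ such that every graph with $n\ge Mg$ nodes drawn on it has at least $n/(2M)$ pairwise disjoint and pairwise non-adjacent sets of nodes $P$, with $1\le|P|\le M$, each with the following property: the subgraph induced by $P$ can be colored from any lists in which each node has at least five colors minus its number of neighbors outside $P$.} We call these sets \emph{pockets}. Removing a constant fraction of the nodes at each stage is a familiar device for bounding the length of recoloring sequences~\cite{F,DFKLP}; here it bounds their depth.

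\begin{proof}[Proof of Theorem~\ref{thm:five}]
Suppose that $N\ge Mg$. Let $G'$ be obtained by deleting all pockets, let $p$ be their total size, and let $H'$ be the depth of $G'$. Every state of $G'$ extends to a state of $G$ in which all pockets are fully active. Hence a dominant state $s$ of $G$ is fully active on the pockets, and its restriction $s'$ to $G'$ is dominant. To \emph{reset} a pocket means to silence it and then activate all its nodes on chosen channels. This lowers the number of active nodes by at most $M$, and only temporarily.

Let $x$ be any state, with restriction $x'$ to $G'$. First reset the pockets one at a time, reaching a state with $a(x')+p\ge a(x)$ active nodes. Next follow an optimal path from $x'$ to $s'$ in $G'$. Steps that silence a node are copied. Before a step $z\to z'$ that activates a node, reset the pockets one at a time to channels compatible with $z'$. These channels are also compatible with $z$. On reaching $s'$, reset the pockets to their channels in $s$.

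At least $a(x')-H'+p-M\ge a(x)-H'-M$ nodes are active after the first stage, and at least $a(x)-M$ during it. Thus $H\le H'+M$. After at most $1+2M\log N$ such reductions, at most $Mg$ nodes remain. The depth of a network never exceeds its number of nodes, so $H\le M(1+2M\log N)+Mg$.
\end{proof}

Write $\pw$ for pathwidth. We use the following standard facts, see~\cite{B}. Pathwidth does not increase when taking minors. It is $O(\sqrt N)$ for planar graphs, it is $n$ for the $n\times n$ grid with $n\ge2$, and it is $\lfloor r/2\rfloor$ for the complete binary tree with $r$ levels.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:four}]
We sweep along a path decomposition, as in~\cite{BJM}. Take one whose bags $B_t$ have at most $\pw(G)+1$ nodes, begin and end empty, and change by one node at a time. Let $A_t$ be the set of nodes that have already left the bags. Given $x\in\cX$ and $s\in\cD$, let $z_t$ equal $s$ on $A_t$, be silent on $B_t$, and equal $x$ elsewhere. Up to repetitions, these states form a path from $x$ to $s$.

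Let $z_t'$ be defined likewise with $x$ and $s$ exchanged. Then $a(z_t)+a(z_t')\ge a(x)+a(s)-2|B_t|$ and $a(z_t')\le a(s)$. Therefore $a(z_t)\ge a(x)-2|B_t|$, and $H\le2\pw(G)+2$.
\end{proof}

\subsection{Lower bounds}
We use the characterization of pathwidth by graph searching~\cite{BRST}. \emph{Let $S_0=\emptyset,S_1,\dots,S_m$ be sets of vertices of a graph $J$, such that of any two consecutive sets one contains the other. Put $W_0=V(J)$, and let $W_t$ be the union of the components of $J-S_t$ that meet $W_{t-1}$. If $W_m=\emptyset$, then $|S_t|\ge\pw(J)+1$ for some $t$.}

\begin{lemma}\label{lem:rigid}
Consider a network with $C\ge2$ common channels that has a coloring. Let $J$ be a nonempty graph whose vertices are $C$-cliques of $G$, such that adjacent cliques share $C-1$ nodes and every node lies in at most $D$ of the cliques. Then $\Gamma\ge(\pw(J)+1)/D$.
\end{lemma}
\begin{proof}
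Let $s$ be a coloring, let $s'$ be obtained by shifting all channels cyclically, and let $x_0,\dots,x_m$ be any path from $s$ to $s'$. Let $S_t$ be the set of cliques with a silent node in $x_t$. We claim that $x_t$ agrees with $s$ on every clique of $W_t$.

This is clear for $t=0$. A clique of $W_{t-1}\setminus S_t$ is fully active both before and after step $t$, so it is unchanged and still agrees with $s$. A fully active clique uses all $C$ channels, so the channels of $C-1$ of its nodes determine the last one. Agreement with $s$ therefore spreads through each component of $J-S_t$, which proves the claim.

Since $s'$ agrees with $s$ nowhere, $W_m=\emptyset$. So some $S_t$ has at least $\pw(J)+1$ cliques, and $x_t$ has at least $(\pw(J)+1)/D$ silent nodes.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:four}]
In each application of Lemma~\ref{lem:rigid}, two of the chosen cliques are adjacent in $J$ whenever they share $C-1$ nodes.

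(i) Let $n\ge3$. For $C=2$ take the $n\times n$ grid, with its edges as cliques. For $C=3$ add the diagonals from $(i,j)$ to $(i+1,j+1)$ and take the triangles as cliques. In both cases $i+j \bmod C$ is a coloring and $D\le6$. Moreover, $J$ has the $(n-1)\times(n-1)$ grid as a minor: in each square, merge the left and bottom sides if $C=2$, and the two triangles if $C=3$. Hence $\Gamma\ge n/6$.

(ii) By Voigt's theorem~\cite{V}, some planar network $F$ with four channels per node has no coloring. Take such an $F$ with the fewest nodes, and name its channels so that $1,2,3$ do not occur. Choose a node $y$ and a channel $\alpha\in L_y$, and replace $L_y$ by $\{1,2,3,\alpha\}$. By minimality, $F$ now has colorings with $y$ on each of $1,2,3$. It has none with $y$ on $\alpha$. Attach a copy of $F$ to every node of the three-channel grid in (i), identifying that node with $y$ and giving it the channels of $y$. The resulting network is planar and has $N=|V(F)|\,n^2$ nodes.

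Map each of its states to a state of the three-channel grid as follows. A grid node keeps its channel if its copy of $F$ is fully active, and is silent otherwise. This map sends paths to paths, up to repetitions, and does not increase the number of silent nodes. Every coloring of the grid is the image of a coloring. Hence $\Gamma\ge n/6$.

(iii) The following construction works for every $C\ge3$. To \emph{expand} an ordered $(C-1)$-clique, append $C$ new nodes to it, each adjacent to the $C-1$ nodes just before it. Then choose two different $(C-1)$-subsets of the new nodes, both containing the last one, to be expanded at the next level. Start from one $(C-1)$-clique and perform $r$ levels of expansions.

The resulting graph has $N<C2^r$ nodes. It is $(C-1)$-degenerate, so it has a coloring. As cliques take each new node together with its $C-1$ earlier neighbors. A node lies only in cliques of its own expansion and of the two that follow directly, so $D\le3C$ and the degrees are bounded. Contracting the cliques of each expansion shows that $J$ has the complete binary tree with $r$ levels as a minor. Hence $\Gamma\ge r/(6C)$.

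For $C=4$ each new node can be placed inside a triangular face, so the graph is planar. The case $C=6$ gives the last statement of the theorem.
\end{proof}

\section{Model generalizations}
\label{sec7}
The model of~\cite{Z} allows a different conflict graph on each channel. All our upper bounds on $H$ hold in that setting, with $G$ taken to be the union of these graphs. Indeed, Lemma~\ref{lem:lift} and the resetting of pockets choose channels that differ from those of all relevant neighbors in $G$, which is more than is needed. Nowhere do we use that neighbors in $G$ have different channels in the given states.

Postle's theorem~\cite[Theorem 2.7]{P} also holds with five replaced by four for triangle-free graphs, and by three for graphs of girth at least five. The proof of Theorem~\ref{thm:five} therefore gives $H=O(\log N)$ for these graphs on a fixed surface, with four and three channels per node, respectively.

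Our results concern the exponent of $\nu$. The constant in Proposition~\ref{prop:mix} depends on the network, and we make no claim that it is polynomial in $N$. This should not be expected in general, since Guo and Zhang~\cite{GZ} show that approximately counting the $C$-colorings of planar graphs is NP-hard for every $C\ge4$.

\section{Conclusions}
\label{sec8}
Four common channels let every node of a planar network transmit, but they leave a transition exponent that can grow with the network. Six channels reduce the worst case to two silent nodes, for all sizes and degrees, at two thirds of the four-channel throughput. They also give a size-independent starvation index on every fixed surface.

The least number of channels that bounds the exponent on all planar networks is thus five or six. With five channels we have shown that it grows at most logarithmically, and deciding whether it grows at all is the main question left open.

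\begin{thebibliography}{99}
\small
\bibitem{BBFHMP} V.~Bartier, N.~Bousquet, C.~Feghali, M.~Heinrich, B.~Moore, and T.~Pierron. Recolouring planar graphs of girth at least five. \emph{SIAM J. Discrete Math.}, 37:332--350, 2023.
\bibitem{BJM} M.~de Berg, B.~M.~P. Jansen, and D.~Mukherjee. Independent set reconfiguration thresholds of hereditary graph classes. arXiv:1610.03766.
\bibitem{BRST} D.~Bienstock, N.~Robertson, P.~Seymour, and R.~Thomas. Quickly excluding a forest. \emph{J. Combin. Theory Ser. B}, 52:274--283, 1991.
\bibitem{B} H.~L. Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. \emph{Theoret. Comput. Sci.}, 209:1--45, 1998.
\bibitem{CHJ} L.~Cereceda, J.~van den Heuvel, and M.~Johnson. Connectedness of the graph of vertex-colourings. \emph{Discrete Math.}, 308:913--919, 2008.
\bibitem{DFKLP} Q.~Deschamps, C.~Feghali, F.~Kardo\v{s}, C.~Legrand-Duchesne, and T.~Pierron. Strengthening a theorem of Meyniel. arXiv:2201.07595.
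\bibitem{DFFV} M.~Dyer, A.~D. Flaxman, A.~M. Frieze, and E.~Vigoda. Randomly coloring sparse random graphs with fewer colors than the maximum degree. \emph{Random Structures Algorithms}, 29:450--465, 2006.
\bibitem{F} C.~Feghali. Paths between colourings of sparse graphs. \emph{European J. Combin.}, 75:169--171, 2019.
\bibitem{GZ} H.~Guo and X.~Zhang. Approximating spin systems on planar graphs. arXiv:2608.06172.
\bibitem{HS} R.~Holley and D.~Stroock. Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.}, 115:553--569, 1988.
\bibitem{IO} T.~Ito and Y.~Otachi. Reconfiguration of colorable sets in classes of perfect graphs. \emph{Theoret. Comput. Sci.}, 772:111--122, 2019.
\bibitem{LM} M.~Las Vergnas and H.~Meyniel. Kempe classes and the Hadwiger conjecture. \emph{J. Combin. Theory Ser. B}, 31:95--104, 1981.
\bibitem{L} H.~Lebesgue. Quelques cons\'equences simples de la formule d'Euler. \emph{J. Math. Pures Appl.}, 19:27--43, 1940.
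\bibitem{LPW} D.~A. Levin, Y.~Peres, and E.~L. Wilmer. \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.
\bibitem{M} H.~Meyniel. Les 5-colorations d'un graphe planaire forment une classe de commutation unique. \emph{J. Combin. Theory Ser. B}, 24:251--257, 1978.
\bibitem{NZB} F.~R. Nardi, A.~Zocca, and S.~C. Borst. Hitting time asymptotics for hard-core interactions on grids. \emph{J. Stat. Phys.}, 162:522--576, 2016.
\bibitem{P} L.~Postle. Linear-time and efficient distributed algorithms for list coloring graphs on surfaces. In \emph{Proc. FOCS}, 2019. Theorem numbers refer to arXiv:1904.03723.
\bibitem{V} M.~Voigt. List colourings of planar graphs. \emph{Discrete Math.}, 120:215--219, 1993.
\bibitem{Z} A.~Zocca. Temporal starvation in multi-channel CSMA networks: an analytical framework. arXiv:1808.03602.
\end{thebibliography}

\end{document}
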